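# The Price of the Horizon in Gumbel-Reparameterized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov decision process can be simulated by drawing Gumbel noise once and reusing it for every policy. Wang et al. (2019) bounded the resulting generalization gap by a Rademacher complexity, which they left unevaluated because of the nested arg max. We determine its worst-case order. With $S$ states, $A$ actions, effective horizon $H$, returns in $[0,1]$ and $n$ episodes, the gap over stationary randomized policies is $\Theta(\min\{1,\sqrt{D/n}\})$, where

$$D=S\min(A,S)\min(S,\log H)+S\log\log H .$$

No smoothness or mixing is assumed. The usual factor $\log H$ saturates at $H=e^{\Theta(S)}$, and only an iterated logarithm remains. This is a property of the Gumbel noise: inverse-CDF sampling pays $\log H$ at every horizon, and no reparameterization with noise independent across time avoids $S\log\log H$. The upper bound comes from a duality with a biased voter model.

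## 1 Introduction

When a policy is optimized on a fixed set of random seeds, it can overfit them. The amount of overfitting depends on how the simulator turns seeds into transitions. All correct simulators give each policy the same trajectory law, but they couple different policies differently.

Wang et al. (2019) study this gap for reparameterized environments. Their first example is a finite MDP in which the next state is the arg max of log-probabilities plus Gumbel noise. Their explicit rates require Lipschitz dynamics and so exclude this example. We return to it and ask how much more a policy can overfit its Gumbel noise as the episodes get longer.

The natural guess is a factor $\log H$ in the number of episodes. A change of $1/H$ in one probability can alter some step of an episode, so each parameter appears to have $H$ distinguishable settings. We show that the guess is right for inverse-CDF sampling. For Gumbel noise it is right only until $H$ is exponential in the number of states. Trajectories that separate tend to merge again, and this limits the precision that a policy can exploit.

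**Related Work.** Policy search on reused randomness goes back to Kearns et al. (1999) and Ng & Jordan (2000). Ng and Jordan give sample bounds polynomial in the horizon and show that a badly chosen simulator can destroy uniform convergence. Jain & Varaiya (2006) and Bartlett & Tewari (2006) give further conditions for uniform convergence, based on pseudo-dimension and on bounded computation. In the tabular case, discretization gives a logarithmic dependence on the horizon, as in Wang et al. (2020). Our Lemma 2 is a bound of this kind, and we regard it as the baseline. Li et al. (2021) and Zhang et al. (2022) learn tabular MDPs with no horizon dependence by estimating the transition model. Their results do not concern averages of returns on fixed seeds, where we show that some dependence is unavoidable.

The one-step Gumbel coupling is well understood (Angel & Spinka, 2019), and it underlies the counterfactual model of Oberst & Sontag (2019). Fanucci & El Hassani (2026) compare its one-step disagreement with that of inverse-CDF sampling. Iterating the one-step bound gives an error linear in the trajectory length (Surio et al., 2026), whereas our stability bounds are uniform in that length.

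Two classical ideas enter our upper bound. One is the duality between coalescing paths and voter models (Holley & Liggett, 1975), including the biased version (Schwartz, 1977). The other is the insensitivity of a Markov chain to small relative changes in its entries (O'Cinneide, 1993). We apply the second to the dual chain supplied by the first.

**Our Contributions:**

- Upper and lower bounds on the generalization gap of the Gumbel-reparameterized MDP, matching up to absolute constants in $S$, $A$, $H$ and $n$.
- A comparison of simulators. For fixed $S$ and $A$, Gumbel noise has the best possible horizon dependence, and inverse-CDF sampling is exponentially worse in that dependence.
- A pathwise bound under a shift of the environment that is free of the horizon. Its constant is exponential in $S$, and we show that it must be.

## 2 Notation and Formulation

An MDP has a set $\mathcal S$ of $S$ states, $A$ actions, transition probabilities $\mathcal P(x,a,y)$, an initial distribution $\mathcal P_0$ and a reward $r:\mathcal S\to[0,1]$. Let $\Pi$ be the class of stationary randomized policies. Each $\pi\in\Pi$ induces the kernel

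$$P_\pi(x,y)=\sum_a\pi(a\mid x)\,\mathcal P(x,a,y).$$

Fix $\gamma\in(0,1]$ and a finite $T$. The effective horizon and the normalized return are

$$H=\sum_{t=0}^T\gamma^t,\qquad R=\sum_{t=0}^T w_t\,r(s_t),\qquad w_t=\gamma^t/H .$$

We assume throughout that $S\ge3$, $A\ge2$ and $H\ge64$, and we write $A_*=\min(A,S)$. The letters $c$ and $C$ denote positive absolute constants.

Infinite action sets are allowed, with $A_*=S$ and with suprema assumed measurable. This case includes deterministic policies with continuous actions. The lower bounds hold there too, since a simplex of action distributions can serve as the action set.

## 3 Reparameterized MDP

A *reparameterization* consists of independent noise variables $\xi_{\rm init},\xi_0,\xi_1,\dots$ and rules

$$s_0=\mathcal I(\xi_{\rm init}),\qquad s_{t+1}=\mathcal T\big(s_t,\pi(\cdot\mid s_t),\xi_t\big)$$

that produce the laws $\mathcal P_0$ and $P_\pi(s_t,\cdot)$. All policies share the noise.

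The *Gumbel reparameterization* is Algorithm 1 of Wang et al. (2019). It sets $s_{t+1}=\arg\max_y\{g_t(y)+\log P_\pi(s_t,y)\}$, with independent standard Gumbel variables $g_t(y)$. We use the equivalent form in which $\xi_t(y)=e^{-g_t(y)}$ are standard exponentials. For any kernel $P$, put

$$\phi^P_t(x)=\arg\min_y\frac{\xi_t(y)}{P(x,y)},\qquad s^P_0=s_0,\qquad s^P_{t+1}=\phi_t^P(s^P_t),$$

with ties broken by a fixed order. Let $R(\xi;P)$ be the return of this trajectory.

The map $\phi_t^P$ depends on $\xi_t$ only through $U_t=\xi_t/\|\xi_t\|_1$, which is uniform on the simplex. If $y$ is the minimizer, then $U_t(y)P(x,v)\le U_t(v)P(x,y)$ for every $v$. Summing over $v$ gives

$$\phi_t^P(x)=y\quad\Longrightarrow\quad U_t(y)\le P(x,y).\tag{1}$$

The *inverse-CDF reparameterization* uses one uniform number per step. It returns the first state, in a fixed numbering, at which the cumulative probability exceeds that number.

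For any reparameterization, let $\hat V_n(\pi)$ be the average return over $n$ independent noise sequences, and let $V(\pi)$ be its expectation. Let $\hat\pi$ maximize $\hat V_n$. The uniform generalization gap is

$$\Phi_n=\sup_{\pi\in\Pi}|\hat V_n(\pi)-V(\pi)| .$$

## 4 Main Result

**Theorem 1.** *Use the Gumbel reparameterization, and let*

$$D=SA_*\min(S,\log H)+S\log\log H .$$

*(i) Every MDP satisfies $\mathbb E\Phi_n\le C\min\{1,\sqrt{D/n}\}$. Moreover, with probability at least $1-\delta$,*

$$\Phi_n\le C\sqrt{\frac Dn}+\sqrt{\frac{\log(1/\delta)}{2n}} .$$

*(ii) For all $S,A,\gamma,T,n$ there is an MDP with*

$$\mathbb E\big[\hat V_n(\hat\pi)-V(\hat\pi)\big]\ge c\min\{1,\sqrt{D/n}\}.$$

By symmetrization, the Rademacher complexity in Lemma 2 of Wang et al. (2019) lies between $\frac12\mathbb E\sup_\pi(\hat V_n-V)$ and $2\mathbb E\Phi_n+n^{-1/2}$. Its worst case therefore has the same order. There are three regimes:

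| Horizon | Order of $D$ |
|---|---|
| $H\le e^S$ | $SA_*\log H$ |
| $e^S\le H\le\exp(e^{SA_*})$ | $S^2A_*$ |
| $H\ge\exp(e^{SA_*})$ | $S\log\log H$ |

The next theorem compares Gumbel noise with other choices.

**Theorem 2.** *(i) For all $S$ and $A$ there is an MDP on which every reparameterization satisfies*

$$\mathbb E\Phi_n\ge c\min\Big\{1,\sqrt{S\log\log H/n}\Big\}.$$

*(ii) For $S\ge12$ there is an MDP, with a numbering of its states, on which the inverse-CDF reparameterization satisfies*

$$\mathbb E\Phi_n\ge c\min\Big\{1,\sqrt{SA_*\log H/n}\Big\}.$$

Fix $S\ge12$, $A$ and a small target gap. As $H\to\infty$, the worst-case number of episodes is $\Theta(\log\log H)$ with Gumbel noise and $\Omega(\log H)$ with inverse-CDF sampling. In the third regime, Gumbel noise is minimax optimal among all reparameterizations, up to an absolute constant.

The next two sections give the lemmas behind these theorems. All proofs are in the appendices.

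## 5 Bounding Intrinsic Generalization Error

Continue every trajectory beyond time $T$. Put $\lambda=1-1/(2H)$, and let $\tau$ be independent of the noise with $\Pr(\tau=t)=(1-\lambda)\lambda^t$ for $t\ge0$. Then $\mathbb E\tau\le2H$. The *width* of a set $\mathcal C$ of kernels is

$$\operatorname{wd}(\mathcal C)=\Pr\big(s^P_\tau\ne s^{P'}_\tau\text{ for some }P,P'\in\mathcal C\big).$$

The kernels in this event may depend on the noise, as a trained policy does. Let $N(\delta)$ be the least number of sets of width at most $\delta$ that cover $\{P_\pi:\pi\in\Pi\}$.

**Lemma 1.** *If $D_0\ge1$ and $\log N(\delta)\le D_0\log(2/\delta)$ for all $\delta\in(0,1)$, then $\mathbb E\Phi_n\le C\sqrt{D_0/n}$.*

Requiring trajectories to agree at every step gives the baseline.

**Lemma 2.** *For $\delta\in(0,1)$, we have $\log N(\delta)\le SA_*\log(9H/\delta)$.*

### 5.1 The Dual Chain

To improve on Lemma 2 we must let trajectories separate and merge again. We do this by following preimages of sets backward in time.

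Fix a kernel $P$ and put $d(z)=\Pr(s_\tau^P=z)$. For $B\subseteq\mathcal S$, $\epsilon\ge0$ and one noise vector $\xi$, define

$$\psi_\epsilon(B)=\Big\{x:\ e^{-\epsilon}\min_{y\in B}\frac{\xi(y)}{P(x,y)}<\min_{y\notin B}\frac{\xi(y)}{P(x,y)}\Big\},$$

where an empty minimum is $\infty$. Let $K_\epsilon(B,B')=\Pr(\psi_\epsilon(B)=B')$. This is a Markov kernel on the $2^S$ subsets of $\mathcal S$. Almost surely $\psi_0(B)=(\phi^P)^{-1}(B)$, and a positive $\epsilon$ biases the comparison in favor of $B$.

Regard $\mathcal P_0$ and $d$ as functions on subsets, and set

$$G_\epsilon=(I-\lambda K_\epsilon)^{-1},\qquad d_\epsilon(z)=(1-\lambda)(G_\epsilon\mathcal P_0)(\{z\}).$$

With Gumbel noise, the bias amounts to rescaling the noise on $B$. This changes every entry of $K_0$ by a small *relative* amount. The classical perturbation theory then applies, and it needs no mixing assumption.

To state the consequence, write $F_{u,t}=\phi^P_{t-1}\circ\dots\circ\phi^P_u$, with $F_{t,t}$ the identity. Define

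$$\mu(y,y')=\sum_xd(x)P(x,y)P(x,y'),$$

$$I_z(y,y')=\sum_{t\ge0}\lambda^{t+1}\Pr\big(F_{0,t}(y)=z,\ F_{0,t}(y')\ne z\big).$$

**Lemma 3.** *Let $\Lambda=S2^{S+1}$. For every kernel $P$, state $z$ and $\epsilon\ge0$,*

$$d_\epsilon(z)\le e^{\Lambda\epsilon}d(z),\tag{2}$$

$$\sum_{y,y'}\mu(y,y')\,I_z(y,y')\le\Lambda\,d(z).\tag{3}$$

### 5.2 Counting the Relevant Scales

Inequality (2) shows that a relative precision independent of $H$ suffices for each entry of $P$. Each entry still has about $\log H$ possible orders of magnitude, so recording all of them costs $S^2\log\log H$. We use (3) to show that only $O(S)$ magnitudes matter.

Suppose $P$ has positive entries. Give the complete graph on $\mathcal S$ the edge weights $\mu$. Let $\kappa(y,y')$ be the maximum, over paths from $y$ to $y'$, of the smallest edge weight on the path, with $\kappa(y,y)=\infty$. Let $b(x)$ be a most likely successor of $x$. Define the tolerance

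$$\omega(x,y)=\min\Big\{1,\frac{\kappa(y,b(x))}{d(x)}\Big\}.\tag{4}$$

**Lemma 4.** *For a kernel $P$ with positive entries, $P\le S\omega$ entrywise. The set of kernels $P'$ with $|P'-P|\le\eta\,\omega$ entrywise has width at most $6S^6\Lambda\eta$.*

The function $\kappa$ is determined by a maximum spanning tree. So, apart from combinatorial data, $\omega$ is described by $2S-1$ numbers. This leads to a second cover.

**Lemma 5.** *For $\delta\in(0,1)$, we have $\log N(\delta)\le C\,(S^2A_*+S\log\log H)\log(2/\delta)$.*

## 6 Why Is the Bound Tight?

Each lower bound comes from a large family of policies with equal values whose returns differ on shared noise.

**Lemma 6.** *Let $N\ge2$, and let $f_1,\dots,f_N$ be $[0,1]$-valued functions of a random variable, with $\operatorname{Var}(f_i-f_j)\ge\sigma^2>0$ for $i\ne j$. Let $\hat f_i$ be their averages on a common sample of $n$ independent draws. Then*

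$$\mathbb E\max_i(\hat f_i-\mathbb Ef_i)+\mathbb E\max_i(\mathbb Ef_i-\hat f_i)\ge c_\sigma\min\Big\{1,\sqrt{\frac{\log N}n}\Big\},$$

*where $c_\sigma>0$ depends only on $\sigma$.*

The term $S\log\log H$ comes from choosing when to toss a fair coin. Policies that wait on different time scales usually toss independent coins, and each state offers about $\log H$ such scales.

The factor $\min(S,\log H)$ requires an MDP that turns an exponentially small change of policy into a visible change of return. We build it from $k$ levels, each of which doubles the probability of disagreement.

**The amplifier.** Its parameters are $m$, $A'\le A$, $\ell$ and $k$. For $1\le j\le k$, level $j$ consists of the states $(j,1),\dots,(j,\ell)$. We call the second coordinate the *leg*. Level $0$ consists of a root $o$, decision states $x_1,\dots,x_m$, relay states $y_1,\dots,y_{A'},y'_2,\dots,y'_\ell$, and return states $(0,1),\dots,(0,\ell)$. There are $m+A'+\ell(k+2)$ states in all.

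Put $t_j=(2\cdot10^7)^j$ and $q_j=10^{-3}/t_j$. An episode starts at $o$ and evolves as follows.

- The root moves to a uniformly chosen decision state.
- At a decision state, action $a\le A'$ moves to a uniform element of $\{y_a,y'_2,\dots,y'_\ell\}$. Any further actions copy action $1$. Actions have no effect at other states.
- Each $y_a$ moves to $(1,1)$, each $y'_i$ moves to $(1,i)$, and each $(0,i)$ moves to $o$.
- For $1\le j<k$, the state $(j,i)$ moves up to $(j+1,i)$ with probability $0.1q_j$ and down to $(0,i)$ with probability $0.9q_j$. Otherwise it stays put.
- The state $(k,i)$ is absorbing and has reward $i/\ell$. All other rewards are zero.

All policies have the same value, since the states $y_a$ are interchangeable. Let $\bar v(\pi,\pi')$ be the total variation distance between $\pi(\cdot\mid x)$ and $\pi'(\cdot\mid x)$, averaged over the decision states.

**Lemma 7.** *Take $\ell=1000$ and $t_k\le H/(4\ell)$, and use the Gumbel reparameterization. Suppose $\pi$ and $\pi'$ use only the first $A'$ actions and $\bar v(\pi,\pi')\ge\ell2^{-k}$. Then*

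$$\Pr\Big(|R(\xi;P_\pi)-R(\xi;P_{\pi'})|\ge\frac1{2\ell}\Big)\ge0.09 .$$

Each level uses a constant number of states and multiplies the time scale by a constant. So there is room for a number of levels of order $\min(S,\log H)$.

## 7 Bounding External Generalization Error

The dual chain also controls a change of environment. Call $\mathcal P'$ a *$\zeta$-shift* of $\mathcal P$ if $e^{-\zeta}\mathcal P\le\mathcal P'\le e^\zeta\mathcal P$ entrywise.

**Theorem 3.** *Under the Gumbel reparameterization, every MDP and every $\pi\in\Pi$ satisfy*

$$\mathbb E\sup_{\zeta\text{-shifts }\mathcal P'}|R(\xi;P'_\pi)-R(\xi;P_\pi)|\le48\,S2^S\zeta .$$

*Conversely, if $S\ge C$ and $H\ge e^S$, there are an MDP and a $\zeta$-shift with $\zeta\le e^{-cS}$ such that $\mathbb E|R(\xi;P'_\pi)-R(\xi;P_\pi)|\ge c$ for every $\pi$.*

It follows that the training return of any policy is within $\Phi_n+48S2^S\zeta$ of its expected return in the shifted environment. For expected returns alone, perturbation bounds of this type are known (O'Cinneide, 1993; Li et al., 2021). Theorem 3 concerns individual episodes and allows the shift to depend on the noise. The exponential lower bound is a pathwise effect: in our example, the two environments have equal expected returns.

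## 8 Discussion and Future Work

For a fixed state space, Gumbel noise reduces the cost of the horizon from $\log H$ to $\log\log H$, which is the least possible. We have not optimized constants, and those of the amplifier are large.

The upper bound uses stationarity of both the dynamics and the policy. It also uses the fact that the next state is drawn directly from $P_\pi$. Drawing the action first with separate noise is a different reparameterization, to which Theorem 2(i) applies but Theorem 1 does not. Theorem 2(i) in turn requires noise that is independent across time.

The amplifier is specific to Gumbel noise, because it relies on different legs moving independently. We do not know whether a reparameterization tailored to the MDP can always replace $D$ by $SA_*+S\log\log H$.

## A Proof of Lemma 1

We first show that $\gamma^t\le e\lambda^t$ for $t\le T$. If $\gamma^{T+1}\le1/2$, then $H\ge1/(2(1-\gamma))$, so $\gamma\le\lambda$. Otherwise $T+1<2H$, so $\lambda^t\ge\lambda^{2H-1}\ge1/e$.

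Hence $w_t\le2e(1-\lambda)\lambda^t\le6\Pr(\tau=t)$. For every set $\mathcal C$ of kernels, this gives

$$\mathbb E\Big[\sup_{P\in\mathcal C}R(\xi;P)-\inf_{P\in\mathcal C}R(\xi;P)\Big]\le6\operatorname{wd}(\mathcal C).\tag{5}$$

The difference inside the expectation lies in $[0,1]$. So a set of width $\delta$ gives a bracket of $L_2$ size at most $\sqrt{6\delta}$, and the bracketing numbers of the returns satisfy $\log N_{[\,]}(u)\le D_0\log(12/u^2)$.

For a class of $[0,1]$-valued functions, the bracketing inequality (van der Vaart & Wellner, 1996, Theorem 2.14.2) bounds the expected uniform deviation by

$$\frac C{\sqrt n}\int_0^1\sqrt{1+\log N_{[\,]}(u)}\,du .$$

The integral is at most $C\sqrt{D_0}$. ∎

## B Proof of Lemma 2

Each row $P_\pi(x,\cdot)$ is a convex combination of $A_*$ fixed probability vectors. These are the rows of the actions if $A\le S$, and the point masses otherwise.

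Put $\epsilon=\delta/(2H)$ and round the coefficients down to multiples of $\epsilon/A_*$. The number of outcomes for one row is at most

$$\binom{\lfloor A_*/\epsilon\rfloor+A_*}{A_*}\le\big(e(1+1/\epsilon)\big)^{A_*}\le(9H/\delta)^{A_*}.$$

Group the policies by their outcomes in all rows. Within a group, the rows at $x$ lie between two nonnegative vectors $l\le h$ with $\|h-l\|_1=\epsilon$ and $\|h\|_1\ge1$. All of these rows select $y$ when $\xi(y)/l_y<\xi(v)/h_v$ for every $v\ne y$. As in Angel & Spinka (2019), they therefore agree with probability at least

$$\sum_y\frac{l_y}{l_y+\sum_{v\ne y}h_v}\ge\frac{\|l\|_1}{\|h\|_1}\ge1-\epsilon .$$

So the first disagreement occurs at any given step with probability at most $\epsilon$. The width of the group is at most $\epsilon\,\mathbb E\tau\le\delta$. ∎

## C Proof of Lemma 3

**Step 1: comparing $K_\epsilon$ with $K_0$.** Fix $B$. The set $\psi_\epsilon(B)$ is $\psi_0(B)$ evaluated at independent exponentials whose rates $\rho_y$ equal $e^\epsilon$ on $B$ and $1$ elsewhere. It depends only on the normalized noise vector. After integrating out the sum, the density of that vector relative to the uniform law on the simplex is

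$$\frac{\prod_y\rho_y}{\big(\sum_y\rho_yu_y\big)^S}\in[e^{-S\epsilon},e^{S\epsilon}].$$

Therefore, entrywise,

$$e^{-S\epsilon}K_0\le K_\epsilon\le e^{S\epsilon}K_0 .\tag{6}$$

**Step 2: proof of (2).** We use the matrix-forest theorem (Chebotarev & Agaev, 2002). Let $L$ have zero row sums and off-diagonal entries $-a_{ij}\le0$. Consider spanning forests whose arcs point toward the roots, and weight each forest by the product of its $a_{ij}$. Then $(I+L)^{-1}_{ij}$ is the weight of the forests in which $i$ has root $j$, divided by the weight of all forests.

Apply this to $L=\frac\lambda{1-\lambda}(I-K_\epsilon)$, for which $(I+L)^{-1}=(1-\lambda)G_\epsilon$. A forest has fewer than $2^S$ arcs. By (6), the numerator and denominator each change by a factor of at most $e^{S2^S\epsilon}$. So $G_\epsilon\le e^{\Lambda\epsilon}G_0$ entrywise.

The maps $\phi_t^P$ are i.i.d., so $K_0^t(B,\cdot)$ is the law of $F_{0,t}^{-1}(B)$. It follows that $(1-\lambda)G_0\mathcal P_0=d$ as functions on subsets. This proves (2).

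**Step 3: proof of (3).** The identity $G_\epsilon-G_0=\lambda G_\epsilon(K_\epsilon-K_0)G_0$ gives

$$d_\epsilon(z)-d(z)=\lambda\sum_BG_\epsilon(\{z\},B)\,\big((K_\epsilon-K_0)d\big)(B).$$

Comparing the two exponential minima in the definition of $\psi_\epsilon$ gives

$$(K_\epsilon d)(B)=\sum_xd(x)\frac{e^\epsilon P(x,B)}{e^\epsilon P(x,B)+P(x,B^c)} .$$

Divide by $\epsilon$ and let $\epsilon\downarrow0$. By (6), $G_\epsilon\to G_0$. Then (2) yields

$$\lambda\sum_BG_0(\{z\},B)\sum_xd(x)P(x,B)P(x,B^c)\le\Lambda d(z).$$

The inner sum equals $\sum_{y\in B,\,y'\notin B}\mu(y,y')$. Also,

$$\lambda\sum_BG_0(\{z\},B)\,\mathbf 1\{y\in B,\ y'\notin B\}=I_z(y,y').$$

Exchanging the sums gives (3). ∎

## D Proof of Lemma 4

**Step 1: properties of $\kappa$ and $\omega$.** Since $P(x,b(x))\ge1/S$, we have $\kappa(y,b(x))\ge\mu(y,b(x))\ge d(x)P(x,y)/S$. Hence $P\le S\omega$.

Concatenating paths shows that $\kappa(y,y')\ge\min\{\kappa(y,b(x)),\kappa(y',b(x))\}$. Since $\omega\le1$, this gives

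$$d(x)\,\omega(x,y)\,\omega(x,y')\le\kappa(y,y').$$

Now let $y\ne y'$, and take a simple path $y=y_0,\dots,y_j=y'$ that attains $\kappa(y,y')$. By a union bound, $I_z$ satisfies the directed triangle inequality. So (3) gives

$$\kappa(y,y')I_z(y,y')\le\sum_{i=1}^j\mu(y_{i-1},y_i)I_z(y_{i-1},y_i)\le\Lambda d(z).$$

Combining the last two displays,

$$d(x)\,\omega(x,y)\,\omega(x,y')\,I_z(y,y')\le\Lambda d(z).\tag{7}$$

**Step 2: one deviation.** We may assume $6S^6\Lambda\eta\le1$, since otherwise the width bound is trivial. Let $\mathcal C$ be the set of kernels in the lemma, and put $\Gamma_t(x)=\{\phi_t^{P'}(x):P'\in\mathcal C\}$. We claim that for $y\ne y'$,

$$\Pr\big(y\in\Gamma_t(x),\ \phi^P_t(x)=y'\big)\le3S^3\eta\,\omega(x,y)\,\omega(x,y').\tag{8}$$

Drop $x$ and $t$ from the notation. Write $p$ for the row of $P$, and $p'$ for a row from $\mathcal C$ that selects $y$. On the event in (8), implication (1) gives

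$$U_{y'}\le p_{y'}\le S\omega_{y'},\qquad U_y\le p'_y\le2S\omega_y .$$

We also have $U_{y'}p_y\le U_yp_{y'}$ and $U_yp'_{y'}\le U_{y'}p'_y$. Therefore

$$0\le U_yp_{y'}-U_{y'}p_y\le\eta\,(U_y\omega_{y'}+U_{y'}\omega_y)\le3S\eta\,\omega_y\omega_{y'} .$$

Together with $0\le U_{y'}\le p_{y'}$, this confines $(U_y,U_{y'})$ to a fixed parallelogram of area $3S\eta\,\omega_y\omega_{y'}$. The density of the pair is at most $(S-1)(S-2)$. This proves (8).

**Step 3: any number of deviations.** Put $X_0=\{s_0\}$ and $X_{t+1}=\bigcup_{x\in X_t}\Gamma_t(x)$. Then $s_t^{P'}\in X_t$ for every $P'\in\mathcal C$. Let

$$\tilde d(z)=\Pr(z\in X_\tau),\qquad\beta=\max_z\frac{\tilde d(z)}{d(z)} .$$

The number $\beta$ is finite because $P$ has positive entries.

Suppose $z\in X_t$ and $z\ne s^P_t$. Then $z\notin F_{0,t}(X_0)$, so there is a last $u<t$ with $z\notin F_{u,t}(X_u)$. For this $u$, there are states $x$ and $y\ne y'$ for which three events hold:

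- $x\in X_u$;
- $y\in\Gamma_u(x)$ and $\phi_u^P(x)=y'$;
- $F_{u+1,t}(y)=z$ and $F_{u+1,t}(y')\ne z$.

These events depend on the noise before, at and after time $u$, respectively, so they are independent. Take a union bound, multiply by $(1-\lambda)\lambda^t$, and sum over $u<t$. Using (8) and then (7),

$$\tilde d(z)-d(z)\le3S^3\eta\sum_x\tilde d(x)\sum_{y\ne y'}\omega(x,y)\,\omega(x,y')\,I_z(y,y')\le3S^6\Lambda\eta\,\beta\,d(z).$$

Thus $\beta\le1+3S^6\Lambda\eta\beta$. This gives $\beta\le2$, and then $\beta-1\le6S^6\Lambda\eta$. Finally,

$$\operatorname{wd}(\mathcal C)\le\mathbb E|X_\tau|-1=\sum_z\tilde d(z)-1\le\beta-1 .\qquad∎$$

## E Proof of Lemma 5

Put $\eta=\delta/(12S^6\Lambda)$ and $\alpha=\eta/(2S^2H)$.

**Step 1: removing very small entries.** For a kernel $P$, let $\bar P(x,y)=\max\{P(x,y),\alpha\}/Z_x$, where $Z_x$ normalizes the row. Note that $1\le Z_x\le1+S\alpha\le2$.

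Suppose $\min_yU_t(y)>\alpha$. By (1), both $P$ and $\bar P$ select a state $y$ with $P(x,y)>\alpha$. Their rows are proportional on those states, so $\phi_t^{\bar P}=\phi_t^P$ for all $P$ simultaneously. The exceptional event has probability at most $S^2\alpha$ per step. Hence, for every set $\mathcal C$ of kernels,

$$\operatorname{wd}(\mathcal C)\le\operatorname{wd}(\{\bar P:P\in\mathcal C\})+\eta .\tag{9}$$

**Step 2: recording the scales.** For each $\pi$, compute $b,d,\mu,\kappa,\omega$ from $\bar P_\pi$. Round $d$ and $\kappa$ down to powers of two, obtaining $\hat d$ and $\hat\kappa$. Call $(b,\hat d,\hat\kappa)$ the *type* of $\pi$.

All values of $d$ and $\mu$ lie in $[\alpha^2/4,1]$. So each finite rounded value has at most $J=2+\log_2(4/\alpha^2)$ possibilities.

The value $\kappa(y,y')$ is the least weight on the path from $y$ to $y'$ in a maximum spanning tree (Hu, 1961). So that tree and its $S-1$ rounded weights determine $\hat\kappa$. The number of types is at most

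$$S^S\cdot J^S\cdot S^{S-2}J^{S-1}\le(SJ)^{2S}.$$

**Step 3: covering one type.** Define $\hat\omega$ by (4) from the rounded values. Every policy of this type satisfies $\omega/2\le\hat\omega\le2\omega$. By Lemma 4,

$$P_\pi\le2\bar P_\pi\le2S\omega\le4S\hat\omega .$$

The rows $P_\pi(x,\cdot)$ lie in a fixed subspace of dimension at most $A_*$. In the norm $\max_y|v_y|/\hat\omega(x,y)$, they lie in the ball of radius $4S$. By the volume bound, this ball is covered by $(1+64S/\eta)^{A_*}$ balls of radius $\eta/8$.

Group the policies of this type by assigning a ball to each row. Fix one policy $\pi$ in a group, and let $\omega$ be its tolerance. Any $\pi'$ in the same group satisfies $|P_{\pi'}-P_\pi|\le\eta\hat\omega/4\le\eta\omega/2$. The two normalizers differ by at most $S\alpha$, so

$$|\bar P_{\pi'}-\bar P_\pi|\le|P_{\pi'}-P_\pi|+S\alpha\bar P_\pi\le(\eta/2+S^2\alpha)\,\omega\le\eta\,\omega .$$

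By Lemma 4 and (9), the group has width at most $\delta/2+\eta\le\delta$. Therefore

$$\log N(\delta)\le2S\log(SJ)+SA_*\log(1+64S/\eta).$$

The lemma follows because $\log(1/\eta)\le C(S+\log(1/\delta))$ and $J\le C(S+\log H+\log(1/\delta))$. ∎

## F Proof of Lemma 6

We use Sudakov minoration for random signs (Talagrand, 2014, Chapter 5). If $v_1,\dots,v_M\in[-1,1]^n$ have pairwise Euclidean distances at least $a$, and the $\varepsilon_k$ are independent uniform signs, then

$$\mathbb E\max_i\sum_k\varepsilon_kv_{ik}\ge c\min\{a\sqrt{\log M},\,a^2\}.$$

Take two independent samples $(X_k)$ and $(X_k')$, and put $v_{ik}=f_i(X_k)-f_i(X'_k)$. The left side in the lemma is at least

$$\frac1n\,\mathbb E\max_i\sum_kv_{ik}=\frac1n\,\mathbb E\max_i\sum_k\varepsilon_kv_{ik}.$$

For $i\ne j$, the variable $(v_{ik}-v_{jk})^2$ lies in $[0,4]$ and has mean at least $2\sigma^2$. By Hoeffding's inequality,

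$$\Pr\big(\|v_i-v_j\|_2^2<\sigma^2n\big)\le e^{-n\sigma^4/8}.$$

Suppose $n\ge16/\sigma^4$. Keep $M=\min\{N,\lfloor e^{n\sigma^4/16}\rfloor\}$ of the functions, so that $\log M\ge\min\{\log N,n\sigma^4/32\}$. With probability at least $1/2$, all their distances are at least $\sigma\sqrt n$. The minoration gives the claim, since the conditional expectation is nonnegative on the remaining event.

If $n<16/\sigma^4$, keep only $f_1$ and $f_2$. Jensen's inequality gives the lower bound

$$\frac1{2n}\mathbb E\Big|\sum_k(v_{1k}-v_{2k})\Big|\ge\frac1{2n}\mathbb E|v_{11}-v_{21}|\ge\frac{\sigma^2}{2n}\ge\frac{\sigma^6}{32}.\qquad∎$$

## G Proof of Lemma 7

Write $\epsilon=10^{-3}=1/\ell=q_jt_j$. Run the two policies on the same noise, so that the pair of trajectories is a Markov chain. Say that the pair is *split at level $j$* if both trajectories are at level $j$, in different legs. Let $p_j$ be the probability of this at time $t_j$, when both start at $o$.

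**Step 1: a single trajectory.** Let $h_j$ be the largest expected time to reach level $j$ from a lower level. Then $h_1\le4$. The number of sojourns at level $j$ before moving up has mean $10$, so $h_{j+1}\le10(h_j+1/q_j)$. By induction, $h_j\le\epsilon t_j$.

Say that a trajectory *settles at level $j$* if it reaches that level within $t_j/2$ steps and then stays put for $t_j$ steps. From any state at level at most $j$, this has probability at least $1-3\epsilon$. Indeed, the first requirement fails with probability at most $2\epsilon$ by Markov's inequality, and the second with probability at most $\epsilon$.

After a visit to the root, the legs are symmetric under every policy.

**Step 2: a split usually survives one more level.** Fix $1\le j<k$. Let $f$ be the largest probability, over starting pairs split at level $j$, that the two trajectories first enter level $j+1$ in the same leg.

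While the pair is split at level $j$, its two rows have disjoint supports. So the two moves use disjoint coordinates of the noise and are independent. Consider the first step at which either trajectory moves.

- Both move at that step with probability at most $q_j\le\epsilon$.
- If only one moves and it goes up, the other later enters level $j+1$ in the same leg with probability at most $\epsilon$, by symmetry.
- With probability at most $0.9$, only one moves and it goes down. After $t_j$ more steps the pair is again split at level $j$, with neither trajectory having gone higher, except with probability $5\epsilon$. The exceptions are that the mover fails to settle ($3\epsilon$), that it ends in the other's leg ($\epsilon$), or that the other moves ($\epsilon$).

Hence $f\le7\epsilon+0.9f$, so $f\le0.07$. Both trajectories settle at level $j+1$ with probability at least $1-6\epsilon$. We conclude:

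(∗) If the pair is split at level $j$ at a stopping time at most $t_{j+1}/2$, then with conditional probability at least $0.9$ it is split at level $j+1$ at time $t_{j+1}$.

**Step 3: there are several chances to split.** A *trial* starts with both trajectories at $o$. It *succeeds* if they are split at level $j$ after $t_j$ steps, which has probability $p_j$.

The trial is *neutral* if after $t_j$ steps they occupy the same state of level $j$, and their next move is downward and occurs within $t_j/\epsilon^2$ further steps. The two kernels agree outside the decision states, so the trajectories then return to $o$ together and a new trial starts.

If $p_j\le0.1$, a trial is neutral with probability at least

$$(1-6\epsilon-p_j)(0.9-\epsilon)\ge0.8 .$$

A success preceded by at most two neutral trials occurs before time $t_{j+1}/2$. So (∗) gives

$$p_{j+1}\ge0.9\,(1+0.8+0.8^2)\,p_j\ge2p_j .$$

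If $p_j>0.1$, then (∗) gives $p_{j+1}\ge0.09$ directly. Therefore

$$p_k\ge\min\{2^{k-1}p_1,\ 0.09\}.\tag{10}$$

**Step 4: the first split.** Both trajectories move from $o$ to the same uniform decision state $x$. Let $v$ be the total variation distance between the two policies there. Put

$$W=\min_a\frac{\xi(y_a)}{\pi(a\mid x)},\qquad W'=\min_a\frac{\xi(y_a)}{\pi'(a\mid x)},\qquad Z=\min_{i\ge2}\xi(y_i').$$

The variables $W$, $W'$, $\min(W,W')$ and $Z$ are exponential with rates $1$, $1$, $1+v$ and $\ell-1$. The last is independent of the others. The first trajectory enters leg $1$ exactly when $W<Z$, and the second when $W'<Z$. So exactly one of them does so with probability

$$2\Big(\frac{1+v}{\ell+v}-\frac1\ell\Big)=\frac{2v(\ell-1)}{\ell(\ell+v)} .\tag{11}$$

Both then stay put until time $t_1$ with probability at least $1-2\epsilon$. Averaging over $x$ gives $p_1\ge\bar v/\ell\ge2^{-k}$. By (10), $p_k\ge0.09$.

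The times before $t_k$ have total weight at most $t_k/H$. So when the pair is split at level $k$ at time $t_k$, the returns differ by at least

$$\frac{1-t_k/H}{\ell}-\frac{t_k}H\ge\frac1{2\ell}.\qquad∎$$

## H Proof of Theorem 2

In all constructions, surplus states are unreachable and surplus actions copy action $1$.

**Part (i).** Take $m=S-2$ waiting states with reward $1/2$, and two absorbing states with rewards $0$ and $1$. The episode starts at a uniform waiting state. One action stays put, and the other moves to a uniform absorbing state. Every policy has value $1/2$.

Let $Q=\{2^{-j}:0\le j\le\log_2(H/32)\}$, so that $|Q|\ge2$. A word in $Q^m$ specifies a stopping probability at each waiting state.

Condition on a starting state at which two such policies have stopping probabilities $q$ and $q'\le q/2$. Let $\theta$ and $\theta'$ be their absorption times. Since the noise is independent across time,

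$$\Pr(\theta'\le\theta)=\sum_{t\ge1}\Pr(\theta\ge t,\ \theta'\ge t)\,q'\le q'\,\mathbb E\theta\le\tfrac12 .$$

When $\theta'>\theta$, the second absorbing state is uniform given the past. So the two absorbing states differ with probability at least $1/4$. By Markov's inequality, $\Pr(\max(\theta,\theta')>H/2)\le1/8$. Hence the returns differ by at least $1/2$ with probability at least $1/8$.

A Hamming ball of radius $m/8$ in $Q^m$ has at most $2^{0.55m}|Q|^{m/8}\le|Q|^{3m/4}$ points. Greedy selection therefore gives at least $|Q|^{m/4}>1$ words at pairwise distance at least $m/8$. The difference of any two of their returns has mean zero and variance at least $1/256$. Since $m\log|Q|\ge cS\log\log H$, Lemma 6 completes the proof.

**A family of separated policies.** We use the following family here and in Appendix J. Given $m$ decision states and $A'\ge2$ actions, put $\bar A=\lfloor A'/2\rfloor$ and $N_0=m\bar A$. For $u\in[0,\frac12]^{m\times\bar A}$, define

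$$\pi_u(2i-1\mid x_j)=\frac{u_{ji}}{\bar A},\qquad\pi_u(2i\mid x_j)=\frac{1-u_{ji}}{\bar A}.$$

Then $\bar v(\pi_u,\pi_{u'})=\|u-u'\|_1/N_0\le1/2$. An $\ell_1$ ball of radius $\eta N_0$ has volume at most $(2e\eta)^{N_0}$. So there are at least

$$(4e\eta)^{-N_0}\tag{12}$$

such policies with pairwise $\bar v\ge\eta$.

**Part (ii).** Take $m=\lfloor S/4\rfloor-1$ and $A'=\min(A,m)$. For each bit $b$, create states $o_b$, $x_{b,1},\dots,x_{b,m}$, $y_{b,1},\dots,y_{b,A'}$ and an absorbing state $z_b$. There are at most $4m+4\le S$ states. The reward is $1$ at $z_1$ and $0$ elsewhere.

The episode starts at $o_b$ for a uniform bit $b$. Each round has three steps:

1. The state $o_b$ moves to $x_{b,j}$ for a uniform $j$.
2. Action $a$ moves $x_{b,j}$ to $y_{b,a}$.
3. With $b'=b+a\bmod2$, the state $y_{b,a}$ moves to $z_{b'}$ with probability $1/H$, and to $o_{b'}$ otherwise.

Number the absorbing states first. For each $b$, number the states $x_{b,j}$ and $y_{b,a}$ in increasing order of the second index.

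Use the policies $\pi_u$, with the same action distribution at $x_{0,j}$ and $x_{1,j}$. They have equal values because the initial bit is uniform.

Under inverse-CDF sampling, two such policies choose the same $j$ in each round. They also stop after the same number $\nu$ of rounds, which is geometric with mean $H$. In each round their actions have different parity with probability $\bar v$, independently of other rounds and of $\nu$. Given $\nu$, their final bits therefore differ with probability

$$\tfrac12\big(1-(1-2\bar v)^\nu\big).$$

We have $\Pr(H/12\le\nu\le H/6)\ge1/20$. On this event, absorption occurs by time $H/2$. So if $\bar v\ge1/H$, the returns differ by at least $1/2$ with probability at least $(1-e^{-1/6})/40$.

By (12), there are $(H/(4e))^{N_0}$ policies with this separation, and $N_0\ge cSA_*$. Lemma 6 completes the proof. ∎

## I Proof of Theorem 3

Let $P=P_\pi$, and let $\mathcal C$ be the set of kernels $P'$ with $e^{-\zeta}P\le P'\le e^\zeta P$. It contains $P'_\pi$ for every $\zeta$-shift.

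If $\phi^{P'}(x)\in B$ for some $P'\in\mathcal C$, then

$$e^{-2\zeta}\min_{y\in B}\frac{\xi(y)}{P(x,y)}\le\min_{y\notin B}\frac{\xi(y)}{P(x,y)} .$$

Equality has probability zero for each of the finitely many pairs $(x,B)$. So almost surely $x\in\psi_{2\zeta}(B)$. Apply this backward in time, starting from $B=\{z\}$. By (2),

$$\Pr\big(s_\tau^{P'}=z\text{ for some }P'\in\mathcal C\big)\le d_{2\zeta}(z)\le e^{2\Lambda\zeta}d(z).$$

Summing over $z$ gives $\operatorname{wd}(\mathcal C)\le e^{2\Lambda\zeta}-1$. If $2\Lambda\zeta\le1$, then (5) bounds the expectation in the theorem by $24\Lambda\zeta=48S2^S\zeta$. Otherwise the bound is trivial.

For the converse, take the amplifier with $m=1$, $A'=2$, $\ell=1000$ and $k=\lfloor S/2000\rfloor$. For large $S$ it has at most $S$ states, and $4\ell t_k\le e^S\le H$.

Put $v=\ell2^{-k}$. In the first environment, let every action behave as the mixture $(\frac12,\frac12)$ of the amplifier's two actions. In the second, let every action behave as $(\frac12+v,\frac12-v)$. For large $S$, this is a $\zeta$-shift with $\zeta=4v\le e^{-cS}$. Lemma 7 gives the claim. ∎

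## J Proof of Theorem 1

**Part (i).** Use Lemma 2 when $\log H\le S$, and Lemma 5 otherwise. In both cases $\log N(\delta)\le CD\log(2/\delta)$. Lemma 1 and the trivial bound $\Phi_n\le1$ give the statement in expectation. Changing one episode changes $\Phi_n$ by at most $1/n$, so McDiarmid's inequality gives the high-probability statement.

**Part (ii).** In each MDP used below, all policies have the same value. Hence

$$\hat V_n(\hat\pi)-V(\hat\pi)=\max_\pi\big(\hat V_n(\pi)-V(\pi)\big).$$

Replacing $r$ by $1-r$ leaves the trajectories unchanged and exchanges the two terms in Lemma 6. So for one of these two rewards, the expected gap of $\hat\pi$ is at least half the bound in that lemma.

It therefore suffices to find $N$ policies whose return differences have variance at least $c$, with $\log N\ge cD$. We can treat the two terms of $D$ separately and use the MDP for the larger one. The waiting MDP of Appendix H gives $\log N\ge cS\log\log H$. This also settles $S<12$, where the first term of $D$ is bounded.

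For $S\ge12$, put

$$m=\lfloor S/4\rfloor,\qquad A'=\min(A,m),\qquad k_0=\min\Big\{\Big\lfloor\frac S{2000}\Big\rfloor-2,\ \Big\lfloor\frac{\log(H/4000)}{\log(2\cdot10^7)}\Big\rfloor\Big\}.$$

Then $N_0=m\lfloor A'/2\rfloor\ge cSA_*$.

*Case $k_0\ge28$.* Here $k_0\ge c\min(S,\log H)$. The amplifier with $\ell=1000$ and $k=k_0$ has at most $S$ states and satisfies $t_k\le H/(4\ell)$. Apply (12) with $\eta=\ell2^{-k}$. Since $4e\ell<2^{14}$, this gives at least $2^{kN_0/2}$ policies. By Lemma 7, their return differences have variance at least $0.09/(2\ell)^2$.

*Case $k_0<28$.* Here $\min(S,\log H)$ is bounded by an absolute constant. Use the amplifier with $\ell=2$ and $k=1$, which has at most $2m+6\le S$ states. Formula (11) holds for every $\ell\ge2$. It shows that two policies are absorbed in different legs at time $3$ with probability at least $\bar v/3$. Their returns then differ by at least $1/4$. Applying (12) with $\eta=1/(8e)$ gives at least $2^{N_0}$ policies whose return differences have variance at least $c$.

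In both cases $\log N\ge cSA_*\min(S,\log H)$, which completes the proof. ∎
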